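# A Local Celis–Dennis–Tapia Step in O(log²(1/ε)) Factorizations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic two-stage dual algorithm for the CDT subproblem with an arbitrary symmetric Hessian. For every feasible instance, scaled so that its data have norm at most one, the algorithm stops after $O(\log^2(1/\varepsilon))$ factorizations of the Hessian of the Lagrangian, in exact arithmetic. The constant is absolute. The output is a strict local solution of a problem whose data differ from the given data by at most $\varepsilon$. If the duality gap is zero, it is also globally optimal to within $\varepsilon$. We further show that a deterministic method which sees the matrices only through products, linear solves, inertias and up to three directions of nonpositive curvature per query needs $\Omega(\varepsilon^{-1/2})$ queries to be globally optimal on all instances.

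*Mathematics subject classification:* 65K10, 90C20, 90C60.
*Key words:* CDT subproblem, Dual function, Local solution, Worst-case complexity.

## 1. Introduction

We study the problem

$$\min_{d\in\mathbb R^n}\ \Phi(d)=\tfrac12d^TBd+g^Td\quad\text{s.t.}\quad \|d\|\le\Delta,\quad\|A^Td+c\|\le\xi, \tag{1.1}$$

where $B$ is symmetric, $A\in\mathbb R^{n\times m}$, $\Delta>0$, $\xi\ge0$, and norms are Euclidean. Its feasible region $\mathcal F$ is assumed nonempty, and $\Phi^*$ denotes the optimal value. The problem defines the step in the trust region methods of Celis, Dennis & Tapia [10] and Powell & Yuan [19].

Optimality conditions and the duality gap are analyzed in [23, 11, 2, 7]. For positive definite $B$, algorithms were given by Yuan [24] and Zhang [25]. Li & Yuan [15] treated general $B$ by a two-stage method that repeatedly factorizes

$$H(\lambda,\mu)=B+\lambda I+\mu AA^T .$$

They assume an interior feasible point, an active constraint at the solution, and lower bounds on certain norms. Their first stage converges to the dual maximizer. Their second stage, needed when there is a duality gap, drives the gradient of a residual to zero. They also give a superlinear local convergence result, but no bound on the number of factorizations.

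Global algorithms of polynomial complexity came later, from Bienstock [5], Sakaue, Nakatsukasa, Takeda & Iwata [20] and Consolini & Locatelli [12]. These rest on algebraic elimination; the method of [20], for example, takes $O(n^6)$ operations. Semidefinite approaches are developed in [3, 8]. General second-order methods can exploit sparsity, but their worst-case bounds are powers of $1/\varepsilon$ [9].

We prove that $O(\log^2(1/\varepsilon))$ factorizations of $H$ suffice, in exact arithmetic, to compute a strict local solution with backward error $\varepsilon$ in the scaled data (Theorem 5.2). The bound is independent of $n$, $m$ and any condition number, and only feasibility is assumed. If the duality gap is zero, the output is globally optimal to within $\varepsilon$. If $B$ and $AA^T$ have fixed bandwidth, the total work is $O(n\log^2(1/\varepsilon))$. We know of no earlier bound of this kind that covers instances with a duality gap. On those instances our guarantee is local, unlike that of [5, 20, 12]. Theorem 6.1 shows that this is unavoidable for deterministic methods with the same access to the matrices and a polylogarithmic budget.

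The main new ingredient is a bisection over lines through an approximate dual maximizer. Several earlier ideas enter. Trapping a local minimum between barriers goes back to [16, 21]. The link between inertia and the topology of sets defined by quadrics is studied in [1, 22, 6], and branching on hyperplanes is used in [3].

Section 2 collects facts about quadratic forms, and Section 3 treats the dual function. The algorithm is stated in Section 4 and analyzed in Section 5. Section 6 gives the examples behind the lower bound. We report no numerical experiments.

## 2. Some Basic Results

After scaling $d$, the objective and the second constraint, we may assume

$$\Delta=1,\qquad \max\{\|B\|,\|g\|,\|A\|,\|c\|,\xi\}\le1. \tag{2.1}$$

**Definition 2.1.** A vector $d$ is an *$\varepsilon$-local solution* if $B,g,\Delta,\xi$ can each be changed by at most $\varepsilon$ in norm so that, in the new problem,

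- $d$ is a KKT point with a positive multiplier for every active constraint, and
- the Hessian of the Lagrangian is positive definite on the orthogonal complement of the active gradients.

These are the second-order sufficient conditions, so $d$ is a strict local solution of the new problem. In particular $\|d\|\le1+\varepsilon$ and $\|A^Td+c\|\le\xi+\varepsilon$.

A *factorization* is a decomposition $H(\lambda,\mu)=U^TDU$ with $U$ invertible and $D$ diagonal. Let $\nu$ be the number of nonpositive eigenvalues of $H$. We use a factorization only to obtain the following.

**(F)** The inertia of $H$; a basis of a subspace of dimension $\min\{\nu,3\}$ on which $H\preceq0$, with $H\prec0$ there if $H$ is nonsingular; and, for a given $v$, a solution of $Hx=v$ or the information that none exists.

A *small problem* has a bounded number of variables and of polynomial conditions, all of bounded degree. It can be solved exactly with a bounded number of arithmetic operations, comparisons and extractions of real roots of polynomials of bounded degree [4]. We count each of these as one operation.

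Fix $\varepsilon\in(0,1/2]$ and put

$$\tau=c_0\varepsilon^2,\qquad\rho=1/\tau,\qquad\eta=\tau^{12},\qquad Z=[0,\rho]^2,$$

where $c_0>0$ is a sufficiently small absolute constant. All constants in $O(\cdot)$ are absolute unless stated otherwise. Let $f_0=2\Phi$, $f_1=\|d\|^2-1$ and $f_2=\|A^Td+c\|^2-\xi^2$. For $z=(z_1,z_2)=(\lambda,\mu)$ define

$$L(d,z)=f_0+z_1f_1+z_2f_2,\qquad P(d)=\max_{z\in Z}L(d,z)=f_0+\rho(f_1)_++\rho(f_2)_+ .$$

The duality gap is zero if $\sup_{z\ge0}\inf_dL(d,z)=2\Phi^*$.

Write $S[y]=y^TSy$ and $\bar d=(d,1)$. Define symmetric matrices of order $n+1$ by $M_i[\bar d]=f_i(d)$ and $E[\bar d]=1$, and set

$$N^{\gamma,\sigma}(z)=M_0+z_1M_1+z_2M_2-\gamma E-\sigma I,\qquad q(y)=(M_1[y],M_2[y]).$$

We have $\|M_0\|,\|M_2\|\le2$ and $\|M_1\|=1$. Thus $N^{\gamma,\sigma}$ is 3-Lipschitz in $z$.

**Lemma 2.2.** *Let $\gamma\le5\rho$, $0\le\sigma\le1$ and $y\ne0$. If $N^{\gamma,\sigma}(z)[y]\le0$ for all $z\in Z$, then $y$ is a multiple of some $\bar d$ with $\|d\|^2\le7$ and $P(d)\le\gamma+8\sigma$.*

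*Proof.* Let $\|y\|=1$ and let $y_0$ be its last coordinate. Taking $z=(\rho,0)$ gives $\rho(1-7y_0^2)\le3$, so $y_0^2\ge1/8$. Now divide the hypothesis by $y_0^2$. ∎

**Lemma 2.3** (Yuan [23]). *If two quadratic forms satisfy $\max\{S_1[w],S_2[w]\}\ge0$ for all $w$, then some convex combination of them is positive semidefinite.*

A *plane* is a two-dimensional subspace. We call a form $S$ *almost definite* on a space $V$ if it has at most one nonpositive eigenvalue there. Equivalently, $S\succ0$ on the kernel of some linear form $\ell$. This fails exactly when $S\preceq0$ on some plane of $V$.

If $S\succ0$ on $\ker\ell$, and $y,y'$ are independent with $S[y],S[y']\le0$, then

$$\ell(y)\,\ell(y')\;y^TSy'<0. \tag{2.2}$$

To see this, expand $S[\ell(y')y-\ell(y)y']>0$.

The next two lemmas concern a pencil $S_t=S_0+tQ$ on $V$. The first is a version of a result of Yildiran [22].

**Lemma 2.4.** *There are no $t_1<\dots<t_5$ such that $S_t$ is almost definite at $t_1,t_3,t_5$ but not at $t_2,t_4$.*

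*Proof.* Suppose there are, and let $S_{t_i}\succ0$ on $\ker\ell_i$ for $i=1,3,5$. Take a plane $\Pi$ on which $S_{t_2}\preceq0$. Both $S_{t_1}$ and $S_{t_3}$ take positive values on $\Pi$, so $Q$ is indefinite there. Let $u_1,u_2$ be a basis of $\Pi$ with $Q[u_i]=0$.

The numbers $S_t[u_i]\le0$ do not depend on $t$. We have $S_t\preceq0$ on $\Pi$ exactly when $|u_1^TS_tu_2|\le(S_0[u_1]S_0[u_2])^{1/2}$. Hence the affine function $u_1^TS_tu_2$ has one sign at $t_1$ and the opposite sign at $t_3$ and $t_5$. By (2.2), the product $\ell_1\ell_3$ has different signs at $u_1,u_2$, whereas $\ell_3\ell_5$ has equal signs.

In the same way $t_4$ gives $v_1,v_2$, with $S_t[v_j]\le0$ for all $t$, at which $\ell_1\ell_3$ has equal signs and $\ell_3\ell_5$ has different signs. So for some pair $u_i,v_j$ both products have different signs. These two vectors are independent. By (2.2), the affine function $u_i^TS_tv_j$ changes sign twice, which is impossible. ∎

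**Lemma 2.5.** *Let $t_-\le0\le t_+$. Suppose $S_0\prec0$ on a plane $K\subset V$ on which $Q$ is indefinite. Suppose also that each $S_t$ with $0\le t\le t_+$ is negative definite on some plane of $V$. Then the two null lines of $Q$ in $K$ are joined by a path in*

$$\mathcal S=\{[y]\in\mathbb P(V):\ S_t[y]<0\ \text{ for all }t\in[t_-,t_+]\},$$

*where $\mathbb P(V)$ is the projective space of $V$.*

*Proof.* Let $\mathcal P$ be the set of pairs $(t,\Pi)$ with $t\in[0,t_+]$ and $S_t\prec0$ on the plane $\Pi$. For fixed $t$ these planes form a connected set. Indeed, shrinking the components along the nonnegative eigenspaces deforms any of them into a plane of the negative eigenspace. The projection of $\mathcal P$ onto $[0,t_+]$ is open and surjective, so $\mathcal P$ is connected.

For $(t,\Pi)\in\mathcal P$, every null line of $Q$ in $\Pi$ lies in the open set $\mathcal S$. Put $\chi=1$ if $Q$ is indefinite on $\Pi$ and its two null lines lie in different components of $\mathcal S$. Put $\chi=0$ otherwise. Then $\chi$ is locally constant:

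- This is clear where $Q|_\Pi$ is nonsingular.
- If $Q|_\Pi$ has rank one, the null lines in nearby planes are all close to one point of $\mathcal S$.
- If $Q|_\Pi=0$, then $\mathbb P(\Pi')\subset\mathcal S$ for all nearby planes $\Pi'$.

At $t=t_+$, two null lines are joined by the arc of $\mathbb P(\Pi)$ on which $Q\ge0$, and this arc lies in $\mathcal S$. So $\chi=0$ there, and therefore $\chi(0,K)=0$. ∎

## 3. The Dual Function

The first stage maximizes the dual function. The following lemma is an approximate, constructive counterpart of the duality gap criteria in [11, 2].

**Lemma 3.1.** *With $O(\log\rho)$ factorizations one can compute $\hat z\in Z$, a number $\gamma_0\le\min P$, and one of the following.*

*(A) A point $d$ with $P(d)\le\gamma_0+8\eta$.*

*(B) A plane $K$ on which $N^{\gamma_0,0}(\hat z)\preceq\eta^4I$, and whose unit circle is mapped by $q$ onto an ellipse having the origin strictly inside.*

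*If (B) is returned and the duality gap is zero, then $N^{\gamma_0,\eta}(\hat z)\prec0$ on some three-dimensional subspace.*

*Proof.* Factorize $H(2,0)\succ0$, and then apply the centre of gravity method to $Z$. At the centroid $z^i$ of the current polygon choose a unit vector $y_i$ as follows. If $H(z^i)\succ0$, it is a multiple of $\bar d$, where $d$ minimizes $L(\cdot,z^i)$. Otherwise it is $(w,0)$ with $H(z^i)[w]\le0$. Discard all $z$ with $(z-z^i)^Tq(y_i)\le0$. At most $5/9$ of the area remains [14].

Let $\gamma_0$ be the largest value of $\min_dL(d,z)$ among the visited points with $H(z)\succ0$, attained at $\hat z$. Write $N_*=N^{\gamma_0,0}$. Then

$$-3\le\gamma_0\le\min P\le2\Phi^*\le3,\qquad N_*(\hat z)\succeq0,\qquad\|N_*(z)\|\le4\rho\ \text{ on }Z.$$

Also $N_*(z)[y_i]\le0$ at every point discarded in step $i$. After $O(\log\rho)$ steps each point of $Z$ is within $\eta^6/3$ of a discarded point. Hence $\min_iN_*(z)[y_i]\le\eta^6$ on $Z$.

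By Helly's theorem three of the $y_i$ suffice, and a linear program in three variables finds them. By the minimax theorem, a convex combination $X$ of the three matrices $y_iy_i^T$ satisfies

$$\operatorname{tr}(N_*(z)X)\le\eta^6\qquad(z\in Z). \tag{3.1}$$

Symmetric matrices on a three-dimensional space have six parameters. So, if $X$ has rank three, we can move it to the boundary of the semidefinite cone on its range without changing its inner products with $I,N_*(0),M_1,M_2$. We may thus write $X=(1-\kappa)kk^T+\kappa k'k'^T$, with $k,k'$ orthonormal and $0\le\kappa\le1/2$. Let $K=\operatorname{span}\{k,k'\}$.

If some unit vector $y\in K$ has $\max_ZN_*(z)[y]\le\eta$, then Lemma 2.2 gives (A). Assume instead that

$$\max_{z\in Z}N_*(z)[y]>\eta\quad\text{for all unit }y\in K. \tag{3.2}$$

Taking $y=k$ gives $\eta<\eta^6+8\rho\kappa$, so $\kappa\ge\eta/(16\rho)$. Since $N_*(\hat z)\succeq0$, (3.1) shows that its norm on $K$ is at most $\eta^6/\kappa\le\eta^4$.

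The image $\mathcal E$ of the unit circle of $K$ under $q$ is an ellipse, possibly degenerate. Its convex hull contains $v=(\operatorname{tr}M_1X,\operatorname{tr}M_2X)$, and (3.1) gives $(z-\hat z)^Tv\le\eta^6$ on $Z$. If the origin were not strictly inside $\mathcal E$, the segment $[0,v]$ would contain a point $q(y)\in\mathcal E$. Then $N_*(z)[y]\le\eta^4+\eta^6$ on $Z$, contrary to (3.2). This proves (B).

Finally, suppose the gap is zero. By (B) there is $X'\succeq0$ of trace one, supported on $K$, with $\operatorname{tr}M_1X'=\operatorname{tr}M_2X'=0$. It has $\operatorname{tr}EX'=1/2$. If $\inf_dL(d,z)\ge\gamma$, then $N^{\gamma,0}(z)\succeq0$, and the inner product with $X'$ gives $\gamma\le\gamma_0+2\eta^4$. Therefore $2\Phi^*\le\gamma_0+2\eta^4$.

A global solution thus gives a unit vector $y^*$ with $N_*(z)[y^*]\le2\eta^4$ on $Z$. By (3.2) and $\|N_*\|\le4\rho$, the distance from $y^*$ to $K$ is at least $\eta/(32\rho)$. So each unit vector $y\in K+\mathbb Ry^*$ is a sum of a vector in $K$ and a multiple of $y^*$, both of norm $O(\rho/\eta)$. As $N_*(\hat z)\succeq0$, we obtain $N_*(\hat z)[y]=O(\rho^2\eta^2)<\eta$. ∎

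For the rest of this section assume case (B). We consider only families $N=N^{\gamma,\sigma}$ with $\gamma\ge\gamma_0$ and $\sigma\ge\eta/2$. For all of them $N(\hat z)\prec0$ on $K$.

Let $e(\varphi)=(\cos\varphi,\sin\varphi)$. The *ray $\varphi$* is $\{\hat z+te(\varphi):t\ge0\}$. The map $q$ is a homeomorphism from $\mathbb P(K)$ onto the ellipse. Hence there is a continuous family of unit vectors $k(\varphi)\in K$ with

$$q(k(\varphi))\in\mathbb R_{>0}\,e(\varphi+\pi/2),\qquad k(\varphi+2\pi)=-k(\varphi).$$

It follows that

$$N(z)[k(\varphi')]<0\quad\text{for $z$ on ray $\varphi$ and }\varphi'\in[\varphi,\varphi+\pi]. \tag{3.3}$$

A *separator* for $N$ at $\varphi$ is a linear form $\ell_\varphi$ such that $\ell_\varphi(k(\varphi))>0$ and $N(z)\succ0$ on $\ker\ell_\varphi$ for some $z\in Z$ on ray $\varphi$. We call $z$ its *base point*. Whenever $N(z)$ is almost definite at such a point, $\ell_\varphi(y)=-k(\varphi)^TN(z)y$ is a separator. A *wall* at $\theta$ is a product $W_\theta=\ell_{\theta-\pi}\ell_\theta$ of two separators. Three properties follow from the definitions.

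- **(W1)** If $y\neq0$ and $N(z)[y]\le0$ at the base point, then $\ell_\varphi(y)\ne0$. Hence, by (3.3), $\ell_\varphi(k(\varphi'))>0$ for $\varphi'\in[\varphi,\varphi+\pi]$.
- **(W2)** The form $-\ell_\varphi$ is a separator at $\varphi+2\pi$. Hence $-W_\theta$ is a wall at $\theta+\pi$.
- **(W3)** A wall remains a wall when $\gamma$ or $\sigma$ is decreased.

One factorization decides at which levels $\gamma$ the matrix $N^{\gamma,\sigma}(z)$ is almost definite. Its leading block is $G=H(\lambda-\sigma,\mu)$. Let $G$ have $\nu$ nonpositive eigenvalues, and define

$$\psi(z)=\begin{cases}-\infty,&\nu\ge2,\\ N^{0,\sigma}(z)[\bar x],&\nu=1\text{ and }Gx=-(g+\mu Ac)\text{ has a solution }x,\\ +\infty,&\text{otherwise.}\end{cases}$$

Up to the shift $\sigma$ and a factor two, the middle value is the dual function of [15]. We claim that $N^{\gamma,\sigma}(z)$ is almost definite for $\gamma<\psi(z)$. If $\psi(z)<\infty$, then (F) also gives a plane $\Pi(z)$ on which $N^{\gamma,\sigma}(z)\preceq0$ for all $\gamma\ge\psi(z)$.

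The cases $\nu=0$ and $\nu\ge2$ are immediate. In the middle case the matrix is congruent to $\operatorname{diag}(G,\psi(z)-\gamma)$, and we take the span of $\bar x$ and $(w,0)$, where $G[w]\le0$. In the remaining case $G\succeq0$ has a one-dimensional kernel that is not orthogonal to $g+\mu Ac$. The bordered matrix then has $n$ positive eigenvalues for every $\gamma$.

**Lemma 3.2.** *Let $\theta$ and $\eta/2\le\sigma<\sigma'\le1$ be given. With $O(\log(\rho/(\sigma'-\sigma)))$ factorizations one can compute $\gamma(\theta)\in[\gamma_0,+\infty]$ and a subspace $V\supset K$ of dimension at most six such that:*

*(a) For every $\gamma\in[\gamma_0,\gamma(\theta))$, a wall at $\theta$ for $N^{\gamma,\sigma}$ is available without further factorization.*

*(b) If $\gamma(\theta)<\infty$, then on one of the rays $\theta,\theta-\pi$, at every $z\in Z$, the form $N^{\gamma(\theta),\sigma'}(z)$ is negative definite on some plane of $V$.*

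*Proof.* We treat the two rays separately. Parametrize the part of a ray in $Z$ by arc length $t\in[0,T]$. Start with $[t_L,t_R]=[0,T]$ and $\Pi_L=\Pi_R=K$.

While $3(t_R-t_L)\ge\sigma'-\sigma$, evaluate $\psi$ at the midpoint $t$ and put $\gamma^t=\max\{\psi(t),\gamma_0\}$. If $\gamma^t=\infty$, stop. Otherwise decide whether $N^{\gamma^t,\sigma}(t')$ is almost definite on $K+\Pi(t)$ for some $t'\in(t,T]$. This is a small problem. If it is, set $(t_L,\Pi_L)=(t,\Pi(t))$. If not, set $(t_R,\Pi_R)=(t,\Pi(t))$.

The *level* of the ray is the maximum of $\gamma_0$ and all its $\gamma^t$. Let $\gamma(\theta)$ be the smaller of the two levels. Then (a) holds.

For (b), take a ray of level $\gamma(\theta)$ and let $V=K+\Pi_L+\Pi_R$. Call a point *covered* if $N^{\gamma(\theta),\sigma'}$ is negative definite there on some plane of $V$. The interval $[t_L,t_R]$ is covered by $\Pi_L$, by the Lipschitz bound. The interval $(t_R,T]$ is covered by the rule for moving $t_R$.

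Suppose some $t\in[0,t_L)$ and some point of $Z$ on the opposite ray are both uncovered. Consider $N^{\gamma^{t_L},\sigma}$ on $K+\Pi_L$. It is almost definite at these two points, and at a point beyond $t_L$ by the rule for moving $t_L$. It is not almost definite at $0$ or at $t_L$. This contradicts Lemma 2.4. ∎

The next lemma finds a primal point between two given walls.

**Lemma 3.3.** *In case (b) let $N=N^{\gamma(\theta),\sigma'}$. There is a nonzero $y\in V$ with $N(z)[y]\le0$ for all $z\in Z$. If $a<\theta<b\le a+\pi$ and $W_a,W_b$ are walls for $N$, then $y$ can be chosen with $W_a(y)W_b(y)<0$.*

*Proof.* Let $Z^\pm=\{z\in Z:\pm(z-\hat z)^Te(\theta+\pi/2)\ge0\}$. By Lemma 2.5 there is a path $\Gamma\subset\mathbb P(V)$ from $k(\theta)$ to $k(\theta+\pi)$ along which $N(z)[y]<0$ for all $z$ on the chord $Z^+\cap Z^-$.

An affine function that is negative on this chord cannot take positive values on both $Z^+$ and $Z^-$. So $\Gamma$ is the union of the closed sets

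$$\Gamma^\pm=\{[y]\in\Gamma:\ N(z)[y]\le0\text{ for all }z\in Z^\pm\}.$$

We have $k(\theta)\in\Gamma^-$ and $k(\theta+\pi)\in\Gamma^+$. Hence $\Gamma^+\cap\Gamma^-\neq\emptyset$, which is the first claim.

The base points of $\ell_a$ and $\ell_{b-\pi}$ lie in $Z^-$. By (W1), $s^-=\operatorname{sign}(\ell_a\ell_{b-\pi})$ is continuous and nonzero on $\Gamma^-$. Likewise $s^+=\operatorname{sign}(\ell_{a-\pi}\ell_b)$ is continuous and nonzero on $\Gamma^+$. By (W1) and (W2),

$$s^-(k(\theta))=1,\qquad s^+(k(\theta+\pi))=-1 .$$

If $s^+=s^-$ throughout $\Gamma^+\cap\Gamma^-$, they would define a nonconstant continuous map from $\Gamma$ to $\{\pm1\}$. So at some point of the intersection $\operatorname{sign}(W_aW_b)=s^+s^-=-1$. ∎

On the other hand, there is no such point between two close walls.

**Lemma 3.4.** *Let $W_a,W_b$ be walls for $N^{\gamma,\eta}$ with $0<b-a\le\eta/(9\rho)$. If $P(d)\le\gamma$, then $W_a(\bar d)W_b(\bar d)>0$.*

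*Proof.* Let $N=N^{\gamma,\eta/2}$. Rotate the base points of $\ell_a$ and $\ell_{a-\pi}$ about $\hat z$ onto the rays $b$ and $b-\pi$. The matrices change by at most $3\sqrt2\rho(b-a)\le\eta/2$. So at each rotated point $N$ is positive definite on the kernel of the separator, and $N[\bar d]\le0$. The same holds at the base points of $\ell_b$ and $\ell_{b-\pi}$.

Suppose $\ell_a(\bar d)\ell_b(\bar d)<0$. Both forms are positive at $k(b)$, so $k(b)$ and $\bar d$ are independent. By (2.2), $k(b)^TN(z)\bar d$ has opposite signs at our two points on ray $b$. It vanishes at a point between them, where $N\preceq0$ on $\operatorname{span}\{k(b),\bar d\}$. These three points, together with $\hat z$ and the base point of $\ell_{b-\pi}$, contradict Lemma 2.4.

Thus $\ell_a(\bar d)\ell_b(\bar d)>0$. The same argument on ray $b-\pi$, with $k(b-\pi)$, gives $\ell_{a-\pi}(\bar d)\ell_{b-\pi}(\bar d)>0$. ∎

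## 4. Algorithm

We first describe a local step. Its guaranteed decrease is tiny, but the algorithm will call it only $O(\log\rho)$ times.

**Lemma 4.1.** *Let $P(d)\le5\rho$. With $O(\log\rho)$ factorizations one can either certify that $d$ is an $\varepsilon$-local solution, or find $d^+$ with $P(d^+)<P(d)-32\eta$ that is joined to $d$ by a path on which $P\le P(d)$.*

*Proof.* By Lemma 2.2, $\|d\|^2\le7$, so $\|\nabla f_i(d)\|\le8$. Define

$$\mathcal I=\{i\in\{1,2\}:f_i(d)\ge-\tau\},\qquad \mathcal T=\{w:\nabla f_i(d)^Tw=0\ \text{ for } i\in\mathcal I\},$$

$$\zeta(z)=P(d)-L(d,z),\qquad r(z)=\tfrac12\zeta(z)+\tfrac14\tau^4\|\nabla L(d,z)\|^2 .$$

On $Z$ we have $\zeta(z)\ge\tau\sum_{i\notin\mathcal I}z_i\ge0$ and $\|H(z)\|\le3\rho$.

*A descent estimate.* Let $w\in\mathcal T$ with $\|w\|\le1$, its sign chosen so that $\nabla f_0(d)^Tw\le0$. Then $\tau^5\nabla L^Tw\le\zeta/2$. For $x_t=d+\sqrt t\,\tau^5w+tu$ and $t\in[0,1]$, expansion of the quadratic $L$ gives

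$$L(x_t,z)-P(d)\le t\Big[-\tfrac12\zeta(z)+\nabla L(d,z)^Tu+\rho^4\|u\|^2+\tau^{10}\big(H(z)[w]+\tfrac\tau8\|w\|^2\big)\Big].$$

Here we used $6\rho\tau^5\|w\|\|u\|\le\tau^{11}\|w\|^2/8+72\rho^3\|u\|^2$. The bracket is convex in $u$ and affine in $z$. By the minimax theorem, a suitable $u$ in the span of the three gradients satisfies

$$P(x_t)\le P(d)+t\max_{z\in Z}\Big[-r(z)+\tau^{10}\big(H(z)[w]+\tfrac\tau8\|w\|^2\big)\Big]. \tag{4.1}$$

Since $\tau^{11}/4>32\eta$, it suffices to make this maximum at most $-\tau^{11}/4$.

Let $\mathcal M=\{z\in Z:r(z)\le4\tau^9\}$, a compact convex set. If it is empty, take $w=0$. Otherwise

$$\zeta(z)\le8\tau^9,\qquad\|\nabla L(d,z)\|\le\tau^2\qquad(z\in\mathcal M). \tag{4.2}$$

Because $\max\{|f_1(d)|,\|d\|\}\ge1/2$, two points of $\mathcal M$ with the same $\mu$ differ in $\lambda$ by at most $2\tau^2$. Let $\Sigma\subset\mathcal M$ be a segment joining a point of least $\mu$ to one of greatest $\mu$.

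*A curvature test.* At any $z$, at most three factorizations either show that $H(z)+3\tau I\succ0$ on $\mathcal T$, or give a unit $w\in\mathcal T$ with $H(z)[w]\le-\tau$.

Indeed, if $H(z)+\tau I$ has at least three nonpositive eigenvalues, intersect the subspace from (F) with $\mathcal T$. Otherwise one of the matrices $G=H(z)+j\tau I$, $j=1,2,3$, is nonsingular, and (F) gives a maximal subspace on which $G\prec0$. Add the vectors $G^{-1}\nabla f_i(d)$, $i\in\mathcal I$, to get a space $Y$ of dimension at most four. Its $G$-orthogonal complement $Y'$ lies in $\mathcal T$, and $G\succ0$ on $Y'$. Thus $\mathcal T=(\mathcal T\cap Y)\oplus Y'$, and it remains to examine $G$ on $\mathcal T\cap Y$.

*Bisection on $\Sigma$.* Apply the test at the midpoint. If it returns $w$, the affine function $H(z)[w]$ is at most $-\tau$ on one whole side of that point. Discard this side and repeat until the remaining length is at most $\tau/8$.

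Suppose every test returns a vector. Keep the last vector for each side that was discarded. On their span, $H(z)+\frac\tau2I$ is not positive semidefinite for any $z\in\Sigma$. Lemma 2.3 gives a unit $w$ in this span with $H(z)[w]\le-\tau/2$ on $\Sigma$. On $\mathcal M$ we then have $H(z)[w]+\tau/8\le-\tau/4$. Outside $\mathcal M$ the bracket in (4.1) is at most $-4\tau^9+\tau^{10}(3\rho+\tau/8)$. In both cases the bracket is at most $-\tau^{11}/4$, and we take $d^+=x_1$.

*The certificate.* Otherwise we have $z\in\mathcal M$ with $H(z)+3\tau I\succ0$ on $\mathcal T$. The function $z_1f_1+z_2f_2$ is convex and is nonpositive on $\mathcal F$. Its gradient at $d$ has norm at most $9$, and $d$ is within distance $4$ of $\mathcal F$. So its value at $d$ is at most $36$. With (4.2) this gives $f_i(d)\le37\tau$ for $i=1,2$.

For $i\in\mathcal I$, change the radius so that constraint $i$ is active at $d$, and put $z_i'=z_i+\tau$. The radius moves by $O(\sqrt\tau)$. For $i\notin\mathcal I$ we have $z_i\le8\tau^8$, and we put $z'_i=0$. Replace $B$ by $B+4\tau I$. By (4.2), a change of size $O(\tau)$ in $g$ makes $(d,z')$ a KKT pair. Its Hessian satisfies $H(z')+4\tau I\succeq H(z)+3\tau I$, so it is positive definite on $\mathcal T$. All changes are at most $\varepsilon$ when $c_0$ is small. ∎

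Put $\eta_j=(1+2^{-j})\eta$ for $j\ge0$.

**Algorithm 4.2.**

**Step 0.** Given any $d_0$ with $\|d_0\|\le1$, set $d=d_0$.

**Step 1.** Apply Lemma 3.1. In case (A), replace $d$ by the point found if this lowers $P$, and stop. In case (B), set $j=1$ and $\theta=0$.

**Step 2.** Apply Lemma 3.2 with $\sigma=\eta_j$ and $\sigma'=\eta_{j-1}$.

**Step 3.** If $\gamma(\theta)\le P(d)$, find $y\in V$ as in Lemma 3.3, imposing $W_a(y)W_b(y)<0$ when $j>1$. Scale $y$ to the form $(d',1)$. If $P(d')<P(d)$, set $d=d'$.

**Step 4.** Apply Lemma 4.1. If $d$ is certified, stop. Otherwise set $d=d^+$ and $\gamma=P(d)+16\eta$.

**Step 5.** Form a wall $W_\theta$ for $N^{\gamma,\eta_j}$. If $j=1$, set $[a,b]=[0,\pi]$ and $W_\pi=-W_0$. If $j>1$, set $b=\theta$ when $W_a(\bar d)W_\theta(\bar d)<0$, and $a=\theta$ otherwise.

**Step 6.** Set $\theta=(a+b)/2$, increase $j$ by one, and return to Step 2.

The search in Step 3 is a small problem. Indeed $\dim V\le6$, and only the four corners of $Z$ need to be checked.

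## 5. Convergence Properties

The value $P(d)$ never increases, and $P(d_0)\le3+4\rho\le5\rho$. So Lemmas 2.2 and 4.1 always apply.

**Lemma 5.1.** *Algorithm 4.2 is well defined. After Step 5 of iteration $j$, the forms $W_a,W_b$ are walls for $N^{\gamma,\eta_j}$, and*

$$b-a=2^{1-j}\pi,\qquad W_a(\bar d)\,W_b(\bar d)<0. \tag{5.1}$$

*Proof.* We use induction on $j$. If $j>1$ and $\gamma(\theta)\le P(d)$, then by (W3) the old walls are walls for $N^{\gamma(\theta),\eta_{j-1}}$. So the vector required in Step 3 exists by Lemma 3.3, as it does for $j=1$. Lemma 2.2 gives $P(d')\le\gamma(\theta)+16\eta$. Whether or not $d$ is replaced, after Step 3 we have

$$P(d)\le\gamma(\theta)+16\eta. \tag{5.2}$$

If Step 4 does not stop, the new level therefore satisfies $\gamma_0\le\gamma<\gamma(\theta)$. Lemma 3.2(a) supplies the wall $W_\theta$, and $W_\theta(\bar d)\ne0$ by (W1). For $j=1$ the claim now follows from (W2).

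Let $j>1$. The inequality $W_a(\bar d)W_b(\bar d)<0$ is preserved by Step 3. Along the path of Step 4, $P$ stays below the old level, so neither old wall vanishes on it. The inequality is thus preserved by Step 4 as well. Exactly one of $W_aW_\theta$ and $W_\theta W_b$ is negative at $\bar d$, and Step 5 keeps that pair. The retained old wall is valid for the new parameters by (W3). ∎

**Theorem 5.2.** *Assume (2.1) and $\mathcal F\ne\emptyset$, and let $0<\varepsilon\le1/2$. In exact arithmetic, Algorithm 4.2 stops after $O(\log^2(1/\varepsilon))$ factorizations, with an absolute constant. The numbers of linear solves, matrix–vector products, vector operations and small problems obey the same bound. The output $d$ has the following properties.*

*(i) It is an $\varepsilon$-local solution.*

*(ii) If $d_0\in\mathcal F$, then $\Phi(d)\le\Phi(d_0)$.*

*(iii) If the duality gap is zero, then $\Phi(d)\le\Phi^*+\varepsilon$.*

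*Proof.* By (5.1), (W3) and Lemma 3.4, iteration $j$ can be completed only if $2^{1-j}\pi>\eta/(9\rho)$. So there are $O(\log\rho)$ iterations. Since $\eta_{j-1}-\eta_j=2^{-j}\eta$, each uses $O(\log\rho)$ factorizations, and $\log\rho=O(\log(1/\varepsilon))$. Each factorization and each iteration is accompanied by a bounded number of the other tasks listed. The one linear program in Lemma 3.1 takes $O(\log\rho)$ operations [17].

In case (A) we have $P(d)\le\min P+8\eta$. The descent alternative of Lemma 4.1 is then impossible, so (i) holds. In case (B), (i) is the stopping test. Property (ii) follows from $2\Phi(d)\le P(d)\le P(d_0)=2\Phi(d_0)$.

For (iii) it suffices to show $P(d)\le\gamma_0+16\eta$, because $\gamma_0\le2\Phi^*$. This is clear in case (A). In case (B), Lemma 3.1 gives a three-dimensional space $Y$ on which $N^{\gamma_0,\eta_1}(\hat z)\prec0$. Suppose $\gamma(0)>\gamma_0$ in the first iteration. Then $N^{\gamma_0,\eta_1}(\hat z)+tM_1$ is almost definite for some $t>0$ and for some $t<0$. So $M_1$ is positive definite on one plane of $Y$ and negative definite on another. This is impossible, since two planes in $Y$ share a line. Hence $\gamma(0)=\gamma_0$, and (5.2) completes the proof. ∎

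**Corollary 5.3.** *In the setting of Theorem 5.2, let $B$, $AA^T$, $g$, $Ac$, $\|c\|$ and $\xi$ be given, and let $B$ and $AA^T$ have bandwidth at most $\beta\ge1$. Then the algorithm takes $O(\beta^2n\log^2(1/\varepsilon))$ operations. The same holds if the union of their sparsity graphs comes with a tree decomposition of width $\beta$ with $O(n)$ nodes.*

*Proof.* Fürer, Hoppen & Trevisan [13] reduce any such symmetric matrix to diagonal form by elementary congruences in $O(\beta^2n)$ operations. Recording the congruences gives (F) at the same cost. A matrix–vector product costs $O(\beta n)$. ∎

For nondegenerate instances, the backward error also bounds the forward error, and fast local convergence follows.

**Theorem 5.4.** *Suppose the active gradients are linearly independent at every feasible point. Suppose also that, at every KKT point where $H$ is positive semidefinite on the tangent space of the active constraints, $H$ is positive definite there and the active multipliers are positive. Then there are $C,\varepsilon_0>0$, depending on the instance, such that the following holds for $\varepsilon\le\varepsilon_0$. The output and its multipliers lie within $C\varepsilon$ of a strict local solution of (1.1) and its multipliers. Newton's method for the KKT equations of the active constraints, started there, converges Q-quadratically.*

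*Proof.* Take any sequence of outputs with $\varepsilon\to0$. Along a subsequence, the active set $\mathcal I$ of the perturbed problem is constant and $d\to d^*\in\mathcal F$. The constraints in $\mathcal I$ are active at $d^*$. By linear independence, the multipliers and the tangent spaces converge. So $d^*$ is a KKT point at which $H$ is positive semidefinite on the tangent space.

By hypothesis, $d^*$ is a strict local solution, $\mathcal I$ is its full active set, and the KKT equations have a nonsingular Jacobian there. The outputs satisfy these equations with residual $O(\varepsilon)$. Both claims follow along the subsequence, by the inverse function theorem and the local theory of Newton's method. Every sequence has such a subsequence, which proves the theorem. ∎

## 6. Examples Giving a Lower Bound

We show that the hypothesis in Theorem 5.2(iii) cannot be dropped for methods of this type. Consider deterministic algorithms that know $g,c,\Delta,\xi$ and learn about $B$ and $A$ only through *queries*. A query is a product of $B$, $A$ or $A^T$ with a vector, or a request for (F) at some $(\lambda,\mu)\in\mathbb R^2$ with one right-hand side. Any correct answer may be returned. Algorithm 4.2 belongs to this class. Methods that read the matrix entries, such as those of [5, 20, 12], do not.

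**Theorem 6.1.** *Let $\varepsilon$ be sufficiently small. Suppose an algorithm in this class returns, for every instance satisfying (2.1) with an interior feasible point, a vector $d$ with*

$$\|d\|\le1+\varepsilon,\qquad\|A^Td+c\|\le\xi+\varepsilon,\qquad\Phi(d)\le\Phi^*+\varepsilon .$$

*Then it needs $\Omega(\varepsilon^{-1/2})$ queries in the worst case, already for $n=m=O(\varepsilon^{-1/2})$.*

*Proof.* Our data will be bounded by absolute constants, so scaling them to (2.1) changes tolerances only by constant factors. It therefore suffices to rule out $f_1,f_2\le\varepsilon$ together with $f_0\le2\Phi^*+\varepsilon$.

Let $J=\lfloor\varepsilon^{-1/2}/11\rfloor$ and $n=2J+5$. Put $a_j=j/(2J)$ for $1\le j\le J$, and $a_j=0$ for $J<j<n$. Define

$$h(s,t)=\tfrac12\big(s+\sqrt{s^2+4t^2}\big),\qquad b_j=h(1,a_j).$$

In an orthonormal basis $v_0,\dots,v_{n-1}$, take

$$A=\operatorname{diag}\big(1,\sqrt{1-a_j}\big),\qquad B=\operatorname{diag}(0,b_j)-2I-AA^T,$$

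with $c=-g=v_0/2$, $\Delta=1$ and $\xi^2=5/4$. The origin is an interior feasible point.

For $d=pv_0+\sum w_jv_j$ we have

$$\sum w_j^2=1-p^2+f_1,\qquad\sum a_jw_j^2=p+f_1-f_2,\qquad f_0=\sum b_jw_j^2-2f_1-f_2-3 .$$

The function $h$ is sublinear and 1-Lipschitz in each variable, and $h(1-p^2,p)=1$. Hence $\sum b_jw_j^2\ge1-2|f_1|-|f_2|$, and so

$$f_0\ge-2-6\varepsilon\quad\text{whenever }f_1,f_2\le\varepsilon. \tag{6.1}$$

For each $j$, choose $p\in[0,1/2]$ with $p=a_j(1-p^2)$. The point $pv_0+\sqrt{1-p^2}\,v_j$ has $f_1=f_2=0$ and $f_0=-2$. Therefore, lowering the single number $b_j$ by $10\varepsilon$ makes $2\Phi^*\le-2-7.5\varepsilon$.

The eigenvalue of $H(\lambda,\mu)$ on $v_j$ is $h(1,a_j)$ plus an affine function of $a_j$. Its second derivative in $a_j$ exceeds $2/3$ on $[0,1/2]$. Among any three indices in $\{1,\dots,J\}$, the middle one thus has an eigenvalue at least $1/(12J^2)>10\varepsilon$ below the larger of the other two. So at most two of these eigenvalues lie in $[0,10\varepsilon]$. We call their indices *critical* for the query.

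We now choose the basis during the run, as in the resisting oracle method [18]. Fix $v_0$ and three of the $v_j$ with $j>J$ at the outset. Return basis vectors as the directions in (F), and return minimum-norm solutions. Fix a vector $v_j$ with $1\le j\le J$ only when it has to be returned. Choose it orthogonal to all vectors fixed or submitted so far.

Each submitted vector is then a combination of fixed vectors and a vector in the common eigenspace with $a_j=0$. This determines every answer. At the end, choose the remaining $v_1,\dots,v_J$ orthogonal also to the output. The dimension suffices if fewer than $J/5$ queries were made.

Each query returns at most three basis vectors and has at most two critical indices. After fewer than $J/5$ queries, some index $j\in\{1,\dots,J\}$ was never returned and never critical. Lower $b_j$ by $10\varepsilon$. All answers remain correct, so the output is unchanged. It is orthogonal to $v_j$, so (6.1) still applies to it. If it satisfies $f_1,f_2\le\varepsilon$, then $f_0\ge-2-6\varepsilon>2\Phi^*+\varepsilon$, and the algorithm fails. ∎

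## References

[1] A. Agrachev and A. Lerario, Systems of quadratic inequalities, *Proc. London Math. Soc.*, **105** (2012), 622–660.

[2] W. Ai and S. Zhang, Strong duality for the CDT subproblem: a necessary and sufficient condition, *SIAM J. Optim.*, **19** (2009), 1735–1756.

[3] K.M. Anstreicher, Solving two-trust-region subproblems using semidefinite optimization with eigenvector branching, *J. Optim. Theory Appl.*, **202** (2024), 303–319.

[4] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.

[5] D. Bienstock, A note on polynomial solvability of the CDT problem, *SIAM J. Optim.*, **26** (2016), 488–498.

[6] G. Blekherman and A. Dunbar, A topological approach to simple descriptions of convex hulls of sets defined by three quadrics, arXiv:2405.18282.

[7] I.M. Bomze and M.L. Overton, Narrowing the difficulty gap for the Celis–Dennis–Tapia problem, *Math. Prog.*, **151** (2015), 459–476.

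[8] S. Burer and K.M. Anstreicher, Applications of the Lorentz positive cone in nonconvex quadratic optimization, arXiv:2609.32017.

[9] C. Cartis, N.I.M. Gould and Ph.L. Toint, *Evaluation Complexity of Algorithms for Nonconvex Optimization*, SIAM, 2022.

[10] M.R. Celis, J.E. Dennis and R.A. Tapia, A trust region strategy for nonlinear equality constrained optimization, in *Numerical Optimization 1984*, SIAM, 1985, 71–82.

[11] X.D. Chen and Y. Yuan, On maxima of dual function of the CDT subproblem, *J. Comput. Math.*, **19** (2001), 113–124.

[12] L. Consolini and M. Locatelli, On the complexity of quadratic programming with two quadratic constraints, *Math. Prog.*, **164** (2017), 91–128.

[13] M. Fürer, C. Hoppen and V. Trevisan, Efficient diagonalization of symmetric matrices associated with graphs of small treewidth, in *Proc. ICALP 2020*, LIPIcs 168.

[14] B. Grünbaum, Partitions of mass-distributions and of convex bodies by hyperplanes, *Pacific J. Math.*, **10** (1960), 1257–1261.

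[15] G. Li and Y. Yuan, Compute a Celis–Dennis–Tapia step, *J. Comput. Math.*, **23** (2005), 463–478.

[16] D.C. Llewellyn, C. Tovey and M. Trick, Local optimization on graphs, *Discrete Appl. Math.*, **23** (1989), 157–178.

[17] N. Megiddo, Linear programming in linear time when the dimension is fixed, *J. ACM*, **31** (1984), 114–127.

[18] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[19] M.J.D. Powell and Y. Yuan, A trust region algorithm for equality constrained optimization, *Math. Prog.*, **49** (1991), 189–211.

[20] S. Sakaue, Y. Nakatsukasa, A. Takeda and S. Iwata, Solving generalized CDT problems via two-parameter eigenvalues, *SIAM J. Optim.*, **26** (2016), 1669–1694.

[21] S.A. Vavasis, Black-box complexity of local minimization, *SIAM J. Optim.*, **3** (1993), 60–80.

[22] U. Yildiran, Convex hull of two quadratic constraints is an LMI set, *IMA J. Math. Control Inform.*, **26** (2009), 417–450.

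[23] Y. Yuan, On a subproblem of trust region algorithms for constrained optimization, *Math. Prog.*, **47** (1990), 53–63.

[24] Y. Yuan, A dual algorithm for minimizing a quadratic function with two quadratic constraints, *J. Comput. Math.*, **9** (1991), 348–359.

[25] Y. Zhang, Computing a Celis–Dennis–Tapia trust-region step for equality constrained optimization, *Math. Prog.*, **55** (1992), 109–124.
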